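# A Short Proof of the Error Bound for Constrained Best Mixed Arm Identification with a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Tang, Jain, Nayyar and Nuzzo (2024). The theorem bounds the probability that their Score Function-based Successive Reject (SFSR) algorithm misidentifies the support of the best mixed arm in a bandit with unknown rewards and costs. The original proof takes nested union bounds over rounds, arms and bases, and it estimates two kinds of error separately. We show that any error forces the sample mean to make a late visit to one of a fixed list of sets: one set for each basis and one for infeasibility. One tail estimate and one union bound then give the theorem. Both exponents are unchanged, and for $K$ arms and $L$ constraints the prefactors improve from $\mathcal O_L(K)$ and $\mathcal O_L(K^{L+2})$ to $\mathcal O_L(1)$ and $\mathcal O_L(K^{L+1})$.

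## 1 Introduction

In fixed-budget pure exploration, a learner samples the arms of a bandit a prescribed number of times and then makes a recommendation. When the arms have costs as well as rewards, and the expected costs are constrained, the best decision may randomize over several arms. Tang et al. [11] call the task of finding these arms *constrained best mixed arm identification* (CBMAI). They propose the SFSR algorithm for it, and their main theorem states that its error probability decays exponentially in the budget.

Their proof accounts for an error by recording the round in which it occurs, a surviving arm with a large gap, and a linear programming basis that gives this arm a high score. It then sums over all three.

In this paper, we show that it is enough to record the basis. Each basis has a fixed set of parameters under which it looks at least as good as the optimal one. Call a visit of the sample mean to such a set *late* if the sample size, multiplied by the squared distance from the true parameter to the set, exceeds a threshold. The schedule of SFSR lets one threshold serve for all rounds, arms and bases. Neither the round nor the arm then needs to be enumerated.

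**Our Proof and Contributions.** (i) We prove Theorem 1 of [11] in full, including known arms and arbitrary tie-breaking, without using any result of that paper. (ii) We replace its three families of events, two tail computations and three nested union bounds by one of each. (iii) We improve both prefactors by a factor of order $K$. The only result we quote is Doob's maximal inequality, and it is needed only for (iii). Markov's inequality suffices for the theorem as originally stated (Remark 2).

**Related Literature.** We describe the closest work and the ingredients taken from it.

**Best Arm Identification.** Successive Rejects is due to Audibert, Bubeck and Munos [1]. We use two devices from their analysis: drawing all samples in advance, and finding a survivor with a large gap by counting. Refined analyses of the unconstrained algorithm appear in [2, 7, 12]. Jamieson and Talwalkar [6] analyze Successive Halving deterministically, through the times after which estimates stay close to their limits. Our late visits are in the same spirit, but they are attached to bases rather than arms.

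**Constrained Best Arm Identification.** Faizal and Nair [5] seek the best deterministic arm under a constraint, and Carlsson et al. [3] study mixed arms with known constraints and fixed confidence. In contrast, [11] treats mixed arms with unknown costs and a fixed budget, and it contains the only earlier proof of the theorem that we know. The model, the algorithm and the gaps below are from [11]. So are three ingredients that we keep: comparing scores with the empirical value of the optimal basis, restricting to the coordinates of two bases, and using a Gaussian exponential moment with parameter $1/3$.

**Maximal Inequalities.** It is classical that sample means, read backwards in time, form a martingale [4]. Manole and Ramdas [9] use this fact to obtain time-uniform bounds for convex functionals, and our Lemma 1 is an elementary instance of that method. Maximal inequalities have also been used for elimination algorithms in regret minimization, for example in [10]. We claim no novelty for the tool itself.

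**Notation.** Let $[M]=\{1,\dots,M\}$. A set used as a subscript selects coordinates of a vector or columns of a matrix. Norms and distances are Euclidean. The distance to the empty set is $\infty$, and $e^{-\infty}=0$. Constants in $\mathcal O_L(\cdot)$ depend only on $L$.

## 2 Preliminaries

**Problem Statement.** There are $K\ge2$ arms and $L$ constraints. A pull of arm $a$ returns a reward with law $\mathcal N(r_a,\sigma_r^2)$ and costs with laws $\mathcal N(c_{l,a},\sigma_c^2)$, $l\in[L]$. All observations are independent. The means of the first $K_0\ge 1$ arms are unknown, and the others are given. The budget is $N>K_0$ pulls.

The best mixed arm maximizes $\mathbf r^Tp$ over probability vectors $p$ with $\mathbf cp\le\bar c$. With slack variables, regarded as virtual arms $K+1,\dots,K+L$, this becomes

$$
\max\{\mu^T\mathbf x:\mathbf A\mathbf x=\mathbf b,\ \mathbf x\ge0\},\qquad
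\mu=\begin{pmatrix}\mathbf r\\ \mathbf 0\end{pmatrix},\quad
\mathbf A=\begin{pmatrix}\mathbf c&\mathbf I\\ \mathbf 1^T&\mathbf 0^T\end{pmatrix},\quad
\mathbf b=\begin{pmatrix}\bar c\\1\end{pmatrix}.
\tag{1}
$$

The learner must output the support of the optimal $\mathbf x$.

**Parameters and Values.** Collect the unknown means, in units of their standard deviations, in

$$
\theta=(r_a/\sigma_r,\ c_{1,a}/\sigma_c,\dots,c_{L,a}/\sigma_c)_{a\in[K_0]}\in\mathbb R^D,\qquad D=(L+1)K_0 .
$$

Substituting any $\vartheta\in\mathbb R^D$ for $\theta$ gives data $\tilde\mu,\tilde{\mathbf A}$ for (1). A *basis* is a set $\mathcal J\subset[K+L]$ of size $L+1$. Its *value* is that of the corresponding basic feasible solution [8], when there is one:

$$
v_{\mathcal J}(\vartheta)=
\begin{cases}
\tilde\mu_{\mathcal J}^T\tilde{\mathbf A}_{\mathcal J}^{-1}\mathbf b&\text{if }\tilde{\mathbf A}_{\mathcal J}\text{ is invertible and }\tilde{\mathbf A}_{\mathcal J}^{-1}\mathbf b\ge0,\\
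-\infty&\text{otherwise.}
\end{cases}
$$

This depends only on the coordinates of $\vartheta$ that belong to arms in $\mathcal J$.

## 3 The Score Function-based Successive Reject (SFSR) Algorithm

The algorithm of [11] has $K-1$ rounds, with cumulative sample sizes

$$
n_k=\left\lceil\frac{N-K_0}{\Psi\cdot(K+1-k)}\right\rceil,\qquad
\Psi=\sum_{j=1}^{K_0}\frac1{\max(2,j-L)} .
$$

The terms of $\Psi$ with $j\le L+1$ add up to at most $(L+1)/2$, and the others to at most $\sum_{m=2}^{K_0}1/m\le\log K_0$. Hence

$$
n_k\ge\frac{3\tilde N}{K+1-k},\qquad\text{where}\quad
\tilde N:=\frac{N-K_0}{3\left(\frac{L+1}2+\log K_0\right)} .
\tag{2}
$$

Draw independent vectors $\xi_1,\xi_2,\dots\sim\mathcal N(\theta,\mathbf I_D)$ in advance, and let the $s$-th pull of an unknown arm reveal its coordinates of $\xi_s$. Put $\hat\theta^k=(\xi_1+\dots+\xi_{n_k})/n_k$. This vector is defined whichever arms are rejected, and on the arms that survive to round $k$ it agrees with the learner's estimates.

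> **Algorithm 1 (SFSR [11]).** Start with $\mathcal X=[K+L]$. For $k=1,\dots,K-1$:
>
> 1. Sample each arm of $\mathcal X\cap[K_0]$ until it has been pulled $n_k$ times.
> 2. Give each $a\in\mathcal X$ the *score* $\max\{v_{\mathcal J}(\hat\theta^k):\mathcal J\text{ a basis},\ a\in\mathcal J\subset\mathcal X\}$.
> 3. If all scores are $-\infty$, return $\varnothing$. Otherwise remove from $\mathcal X$ any arm of lowest score.
>
> After the last round, return the $L+1$ arms left in $\mathcal X$.

We write $\mathcal X^{\mathrm{SFSR}}$ for the output.

## 4 Analysis

### 4.1 Preliminaries

We work under the hypothesis of [11].

**Assumption 1.** Program (1) has exactly one optimal solution, and its support $\mathcal I^*$ has size $L+1$.

Consider the parameters under which $\mathcal I^*$ is infeasible, and those under which it is feasible but no better than a basis $\mathcal J$:

$$
B_0=\{\vartheta:v_{\mathcal I^*}(\vartheta)=-\infty\},\qquad
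B_{\mathcal J}=\{\vartheta:v_{\mathcal J}(\vartheta)\ge v_{\mathcal I^*}(\vartheta)>-\infty\}.
$$

In our notation, the gaps defined in [11, Section 4.1] are

$$
\Delta_0=\operatorname{dist}(\theta,B_0),\qquad
\Delta_{\mathcal J}=\operatorname{dist}(\theta,B_{\mathcal J}),\qquad
\Delta_a=\min_{\mathcal J\ni a}\Delta_{\mathcal J}\quad(a\in[K+L]).
$$

Let $\Delta_{(1)}\le\dots\le\Delta_{(K+L)}$ be the arm gaps $\Delta_a$ in increasing order.

### 4.2 Upper Bound on the Error Probability

**Theorem 1.** *Under Assumption 1,*

$$
\mathbb P(\mathcal X^{\mathrm{SFSR}}\ne\mathcal I^*)\le
3^{L(L+1)/2}\exp\left(-\frac{\tilde N\Delta_0^2}{K}\right)
+3^{(L+1)^2}\binom{K+L}{L+1}\exp\left(-\min_{2\le i\le K}\frac{\tilde N\Delta_{(L+i)}^2}{i}\right).
$$

Theorem 1 of [11] is the same inequality with prefactors $\mathcal O_L(K)$ and $\mathcal O_L(K^{L+2})$. It follows because $\binom{K+L}{L+1}\le K^{L+1}$.

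*Proof Sketch.* At the first mistake, every survivor belongs to a basis that looks at least as good as $\mathcal I^*$. Applied to the survivor with the largest gap, this puts the sample mean in $B_0$ or in some $B_{\mathcal J}$, and (2) shows that the visit is late. Each of these sets depends on $\mathcal O_L(1)$ coordinates, so a late visit to it is unlikely. The full proof is in Appendix A.

**Remark 1.** (i) Assumption 1 enters the proof only to define $\mathcal I^*$. It is shown in [11] that it also makes both exponents positive, but the inequality does not rely on this. (ii) The proof uses no linear programming. Its only input about the functions $v_{\mathcal J}$ is the number of coordinates on which $B_0$ and $B_{\mathcal J}$ depend.

## 5 Conclusions

In this paper, we proved the error bound for SFSR by charging each error to a fixed subset of the parameter space, without tracking the round or the arm responsible. This removes two of the three union bounds in the original proof and treats infeasibility by the same estimate as every other error. It also saves a factor of order $K$ in both terms. We have not addressed whether the exponents are optimal, nor the Lagrangian variant SFSR-L of [11], whose scores are not maxima of basis values.

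## References

[1] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

[2] A. Barrier, A. Garivier and G. Stoltz. On best-arm identification with a fixed budget in non-parametric multi-armed bandits. *ALT*, 2023. arXiv:2210.00895.

[3] E. Carlsson, D. Basu, F. Johansson and D. Dubhashi. Pure exploration in bandits with linear constraints. *AISTATS*, 2024.

[4] J. L. Doob. *Stochastic Processes*. Wiley, 1953.

[5] F. Z. Faizal and J. Nair. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768, 2022.

[6] K. Jamieson and A. Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*, 2016. arXiv:1502.07943.

[7] M. Khair and J. Komiyama. Rethinking successive rejects algorithms. arXiv:2610.22051, 2026.

[8] D. G. Luenberger. *Linear and Nonlinear Programming*, 2nd ed. Addison-Wesley, 1984.

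[9] T. Manole and A. Ramdas. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Transactions on Information Theory*, 2023. arXiv:2103.09267.

[10] V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. *Annals of Statistics*, 2013.

[11] D. Tang, R. Jain, A. Nayyar and P. Nuzzo. Pure exploration for constrained best mixed arm identification with a fixed budget. arXiv:2405.15090, 2024.

[12] P.-A. Wang, R.-C. Tzeng and A. Proutiere. Best arm identification with fixed budget: a large deviation perspective. *NeurIPS*, 2023.

## Appendix A: Proofs

### A.1 An Auxiliary Result

We use Doob's maximal inequality [4, Chapter VII] in the following form. If $M_1,\dots,M_m$ is a martingale in $\mathbb R^D$, $F:\mathbb R^D\to[0,\infty)$ is convex and $\lambda>0$, then

$$
\mathbb P\big(\max_sF(M_s)\ge\lambda\big)\le\mathbb E F(M_m)/\lambda .
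$$

The sequence $\hat\theta^{K-1},\dots,\hat\theta^1$, in this order, is a martingale. Indeed, given $\hat\theta^k,\dots,\hat\theta^{K-1}$, the draws $\xi_1,\dots,\xi_{n_k}$ are exchangeable. Each therefore has conditional mean $\hat\theta^k$, and so does $\hat\theta^{k-1}$.

For a Borel set $B\subset\mathbb R^D$ and $t\in[0,\infty]$, define the event of a *late visit*,

$$
\mathcal V(B,t)=\big\{\hat\theta^k\in B\text{ for some }k\in[K-1]\text{ with }n_k\operatorname{dist}(\theta,B)^2\ge3t\big\}.
$$

**Lemma 1.** *If membership in $B$ depends only on a set $S$ of coordinates, then $\mathbb P(\mathcal V(B,t))\le3^{|S|/2}e^{-t}$.*

*Proof.* We may assume that the event is nonempty, so that $B\ne\varnothing$ and $t<\infty$. Let $j$ be the first index with $n_j\operatorname{dist}(\theta,B)^2\ge3t$, and consider the convex function

$$
F(\vartheta)=\exp\big(n_j\|(\vartheta-\theta)_S\|^2/3\big).
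$$

A point $\vartheta\in B$ stays in $B$ when its coordinates outside $S$ are replaced by those of $\theta$. Thus $\|(\vartheta-\theta)_S\|\ge\operatorname{dist}(\theta,B)$, and so $F\ge e^t$ on $B$. Doob's inequality for $\hat\theta^{K-1},\dots,\hat\theta^j$ gives

$$
\mathbb P(\mathcal V(B,t))\le e^{-t}\,\mathbb EF(\hat\theta^j)=3^{|S|/2}e^{-t}.
$$

The equality holds because $\sqrt{n_j}(\hat\theta^j-\theta)$ has independent standard normal coordinates, and $\mathbb Ee^{Z^2/3}=\sqrt3$ for $Z\sim\mathcal N(0,1)$. ∎

### A.2 Proof of Theorem 1

Put $t_0=\tilde N\Delta_0^2/K$ and $t_1=\min_{2\le i\le K}\tilde N\Delta_{(L+i)}^2/i$.

If the output is not $\mathcal I^*$, there is a first round $k$ in which the algorithm returns $\varnothing$ or rejects an arm of $\mathcal I^*$. Let $\mathcal X\supset\mathcal I^*$ be the set of arms scored in that round. In either case, the lowest score is attained in $\mathcal I^*$. Every arm of $\mathcal I^*$ has score at least $v_{\mathcal I^*}(\hat\theta^k)$, and hence so does every arm of $\mathcal X$.

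We have $|\mathcal X|=L+i$ with $i=K+1-k\in\{2,\dots,K\}$, so some $a\in\mathcal X$ has $\Delta_a\ge\Delta_{(L+i)}$. Let $\mathcal J\ni a$ be a basis attaining the score of $a$. Then $v_{\mathcal J}(\hat\theta^k)\ge v_{\mathcal I^*}(\hat\theta^k)$ and $\Delta_{\mathcal J}\ge\Delta_{(L+i)}$. Together with $n_k\ge3\tilde N/i$ from (2), this gives

$$
\hat\theta^k\in B_0\cup B_{\mathcal J},\qquad n_k\Delta_0^2\ge3t_0,\qquad n_k\Delta_{\mathcal J}^2\ge3t_1 .
$$

Therefore

$$
\{\mathcal X^{\mathrm{SFSR}}\ne\mathcal I^*\}\subset\mathcal V(B_0,t_0)\cup\bigcup_{\mathcal J}\mathcal V(B_{\mathcal J},t_1),
\tag{3}
$$

where $\mathcal J$ ranges over all $\binom{K+L}{L+1}$ bases.

The set $B_0$ depends only on the costs of arms in $\mathcal I^*$, which occupy at most $L(L+1)$ coordinates. The set $B_{\mathcal J}$ depends only on the rewards and costs of arms in $\mathcal I^*\cup\mathcal J$, which occupy at most $2(L+1)^2$ coordinates. Applying Lemma 1 to each event in (3) and adding proves the theorem. ∎

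**Remark 2.** The theorem as stated in [11] needs no martingale. On $\mathcal V(B,t)$, one of the $K-1$ variables $\exp(n_k\|(\hat\theta^k-\theta)_S\|^2/3)$ is at least $e^t$, and each has mean $3^{|S|/2}$. Markov's inequality for their sum gives Lemma 1 with an extra factor $K-1$. Then (3) yields the original prefactors $\mathcal O_L(K)$ and $\mathcal O_L(K^{L+2})$.
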